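# Graded Recursive Replay: Near-Tight Dimension-Free Rates for Finite-Sum Policy Optimization under Reuse Budgets

Claude

*Autonomous unpublished manuscript*

## Abstract

Recursive methods for language-model training, such as SERPO, rest on the premise that evaluating a prompt again pays off. We determine the worst-case value of each further use. The objective is an average over $n$ prompts, with initial gap $\Delta$ and gradients that are $L$-Lipschitz in $p$-th mean, $2\le p\le\infty$. A visit to a prompt returns exact values and gradients. In each epoch every prompt may be visited once, at most $m_r$ prompts may be visited $r$ or more times, and none may be visited more than $R\le\log n$ times. For large $n$ and $n\le L\Delta/\epsilon^2\le2^n$, the dimension-free number of epochs needed to reach gradient norm $\epsilon$ is $L\Delta/(K\epsilon^2)$ up to a fixed power of $\log n$, where

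$$K=\sqrt n\min_{2\le r\le R+1}\Big(\frac{m_r+1}{n}\Big)^{1/(2A_r)},\qquad A_r=\sum_{j<r}\Big(2-\frac2p\Big)^j,\qquad m_{R+1}=0.$$

The lower bound covers randomized algorithms that choose their data order adaptively, and it uses exponentially large dimension. Consequently, coming within polylogarithmic factors of unrestricted variance reduction takes $\Theta(\log\log n)$ uses per prompt for each fixed $p>2$, and $\Theta(\log n/\log\log n)$ uses for $p=2$.

## 1 Introduction

Policy optimization methods differ in how often they return to the same data. On-policy GRPO (Shao et al., 2024) computes one gradient per prompt in each pass over the dataset. SERPO (Anonymous) returns to each prompt a second time to correct an anchor gradient. PPO (Schulman et al., 2017) makes several inner passes. Recent methods replay selected prompts (Baroian and Berger, 2026) or stop reuse adaptively (Miao et al., 2026).

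The SERPO paper argues for reuse by comparing two upper bounds. Such a comparison does not show that a method without reuse must be slower. It also leaves open the design questions: how many prompts deserve a second visit, how many deserve a third, and when further visits stop helping.

Finite-sum optimization describes two endpoints. With unrestricted access, recursive estimators (Nguyen et al., 2017; Fang et al., 2018) make the progress of about $\sqrt n$ gradient steps per pass. This is optimal under mean-squared smoothness (Fang et al., 2018; Zhou and Gu, 2019) and under individual smoothness (Peng et al., 2026). With shuffled passes, the nonconvex guarantees of Malinovsky et al. (2023), Medyakov et al. (2026) and Nguyen et al. (2025) amount to a constant number of steps per pass at high accuracy. The last of these asks whether the gap can be closed. Jin et al. (2025) study a different kind of reuse, in which the same samples serve successive subproblems.

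We characterize the range between these endpoints, for exact per-prompt gradients and at most $\log n$ uses per epoch. Our contributions are the following.

- **One algorithm for every budget.** Graded Recursive Replay (GRR) revisits a prompt with a probability that depends only on its number of earlier visits. It needs $O(1+\sqrt R\,L\Delta/(K\epsilon^2))$ epochs in expectation.

- **A matching lower bound.** In sufficiently high dimension, for large $n$ and $n\le L\Delta/\epsilon^2\le2^n$, no algorithm with the same budget does better by more than a fixed power of $\log n$. That power does not depend on the budget, on $R$ or on $p$.

- **A threshold for reuse.** In the same regime, no constant number of uses recovers the unrestricted rate. The required number drops exponentially as soon as smoothness holds in a moment above two.

The lower bound borrows the gated chain of Carmon et al. (2020) and the device of Arjevani et al. (2023) that confines noise to one link. Hiding a direction in weakly biased components also appears in Peng et al. (2026). The principle that a good selection identifies the samples behind it comes from fingerprinting in differential privacy (Bun et al., 2014; Steinke and Ullman, 2017). We turn this principle into a smooth objective and iterate it without a loss that grows exponentially in $R$.

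## 2 Preliminaries

### 2.1 Formulation of Reuse Budgets

For prompts $q_1,\dots,q_n$, we maximize

$$J(\theta)=\frac1n\sum_{i=1}^nJ_i(\theta).$$

In policy optimization, $J_i(\theta)$ is the expected reward of $\pi_\theta(\cdot\mid q_i)$. Our main statements allow arbitrary differentiable $J_i$. A point is *$\epsilon$-stationary* if $\|\nabla J(\theta)\|\le\epsilon$.

A **visit** names an index $i$ and up to $2^n$ parameter vectors, and then receives $J_i$ and $\nabla J_i$ at those vectors. Evaluating the same prompt at a point chosen after seeing this answer counts as another visit. Algorithms may be randomized, have unlimited memory, and choose indices, points and the output as measurable functions of the history.

A **reuse budget** is a sequence of integers $\mathbf m=(m_1,\dots,m_R)$ with $n=m_1\ge\dots\ge m_R\ge0$. We set $m_{R+1}=0$. An algorithm *obeys* $\mathbf m$ if it divides its visits into consecutive epochs so that, in each epoch and for each $r$, at most $m_r$ prompts are visited $r$ or more times.

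Counting one pass over the dataset as an epoch, on-policy GRPO has the access pattern $(n)$ and SERPO has $(n,n)$. A method with $R$ inner passes has the *uniform budget* $(n,\dots,n)$ of length $R$.

### 2.2 Recursive Variance Reduction

SARAH and SPIDER start from an exact gradient and add sampled estimates of $\nabla J(\theta_{k+1})-\nabla J(\theta_k)$. Since $\theta_{k+1}$ depends on the prompts already sampled, excluding those prompts biases the next estimate. Revisiting some of them repairs the bias, but creates a smaller group with the same problem. The budget determines how far this repair can continue.

## 3 Algorithm

For $p\in[2,\infty]$, define

$$a=2-\frac2p,\qquad A_0=0,\qquad A_{r+1}=1+aA_r,$$

$$K=K(\mathbf m,p)=\sqrt n\min_{2\le r\le R+1}\Big(\frac{m_r+1}{n}\Big)^{1/(2A_r)}.\tag{1}$$

Since $A_r\ge r$ and $m_{R+1}=0$, we have $n^{1/4}\le K\le\sqrt n$. The parameters of GRR are

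$$T=\lfloor K/4\rfloor,\qquad \mu_r=(T^2/n)^{A_r},\qquad \gamma_r=\frac{T\mu_r^{a-1}}{n},\qquad h=\frac{\epsilon}{16L\sqrt{R+1}}.$$

GRR combines SPIDER's normalized steps with inverse-probability weights (Horvitz and Thompson, 1952).

**Algorithm 1: Graded Recursive Replay**

1. Set $\theta=0$. Use one epoch to compute $J(\theta)$ and $\nabla J(\theta)$.
2. If $\|\nabla J(\theta)\|\le\epsilon$, return $\theta$.
3. *Recursive epoch.* Set $\theta_0=\theta$, $v_0=\nabla J(\theta)$ and all counters $c_i=0$. For $k=0,\dots,T-1$:
   - If $\|v_k\|\le\epsilon/2$, end the epoch.
   - Set $\theta_{k+1}=\theta_k+hv_k/\|v_k\|$.
   - Put each $i$ into $\mathcal B_k$ independently with probability $\gamma_{c_i}$. If visiting $\mathcal B_k$ would exceed the budget, end the epoch.
   - Set $v_{k+1}=v_k+\frac1n\sum_{i\in\mathcal B_k}\gamma_{c_i}^{-1}\big(\nabla J_i(\theta_{k+1})-\nabla J_i(\theta_k)\big)$. Increment $c_i$ for $i\in\mathcal B_k$.
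4. *Anchor epoch.* Compute $J$ and $\nabla J$ at the last iterate $\theta'$. If $J(\theta')\ge J(\theta)$, set $\theta=\theta'$. Go to step 2.

The expected fraction of prompts that receive $r$ or more visits is at most $\mu_r$.

## 4 Theoretical Analysis

### 4.1 Theoretical Assumptions

**Assumption 4.1 (Smoothness in $p$-th Mean).** For all $\theta,\theta'$,

$$\Big(\frac1n\sum_i\|\nabla J_i(\theta)-\nabla J_i(\theta')\|^p\Big)^{1/p}\le L\|\theta-\theta'\|,$$

with a maximum over $i$ when $p=\infty$.

The case $p=2$ is mean-squared smoothness. The case $p=\infty$ is individual smoothness. The latter follows, for a suitable $L$, from SERPO's assumptions of finitely many outputs, smooth probabilities and bounded rewards.

**Assumption 4.2 (Bounded Gap).** $\sup_\theta J(\theta)-J(0)\le\Delta$.

We write $X=L\Delta/\epsilon^2$ and $\ell=\log n$.

### 4.2 Convergence Analysis

**Theorem 4.3 (Convergence Guarantee).** *Let $n\ge256$ and let Assumptions 4.1 and 4.2 hold. For every budget $\mathbf m$, GRR obeys $\mathbf m$ and returns an $\epsilon$-stationary point $\hat\theta$ with $J(\hat\theta)\ge J(0)$. It uses at most two points per visit and $O(1+\sqrt R\,X/K)$ epochs in expectation.*

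The proof is in Appendix B. Our main result is the converse.

**Theorem 4.4 (Lower Bound).** *There are absolute constants $C,n_0$ with the following property. Let $n\ge n_0$, $p\in[2,\infty]$ and $X\le2^n$, and let $\mathbf m$ be a budget with $R\le\log n$. Consider any algorithm that obeys $\mathbf m$ and stops within $E$ epochs, where*

$$1\le E\le\frac{X}{K\,\ell^{C}}.$$

*(a) On some finite-dimensional instance satisfying Assumptions 4.1 and 4.2, its output is $\epsilon$-stationary with probability at most $2^{-n}$.*

*(b) Suppose also that $X\ge n^2$ and $\Delta\le1/20$. Then there is an instance satisfying both assumptions, with every $J_i$ valued in $[1/4,3/4]$, on which the output is both $\epsilon$-stationary and at least as good as $\theta=0$ with probability at most $2^{-n}$.*

Part (b) is a policy problem with two outputs: take $\pi_\theta(1\mid q_i)=J_i(\theta)$ and reward $\mathbf 1\{o=1\}$. A visit determines both probabilities and their gradients at the queried points. It can therefore simulate rollouts, advantages and clipped surrogate gradients there, with any group size.

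The hard instance is a chain of *locks*, none of which can be both reached and opened within one epoch. Let $r$ attain the minimum in (1). A lock has $r$ rounds.

In the first round, the optimizer must select coordinates on which a hidden vector is large, and each prompt supplies a noisy copy of that vector. A successful selection is correlated with the noise of the prompts that informed it. Only those prompts carry information about the second round, so they must be visited again. The same mechanism repeats in later rounds. The last round needs more than $m_r$ prompts that have each been visited $r$ times.

The main difficulty is to force a combinatorial selection with a smooth function that has no early stationary points. We encode a distribution over selections by its square root and double the size of the selection through $O(\log n)$ tensor squarings. Appendices A and C give the details.

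### 4.3 Sample Complexity Analysis

Let $\mathcal E(\mathbf m,p)$ be the least number of epochs within which some algorithm obeying $\mathbf m$ finds an $\epsilon$-stationary point with probability at least $1/2$, on every instance in every dimension.

**Corollary 4.5 (Optimal Rate).** *For $n\ge n_0$, $R\le\log n$ and $n\le X\le2^n$,*

$$\ell^{-C}\,\frac XK\ \le\ \mathcal E(\mathbf m,p)\ \le\ C\sqrt R\,\frac XK.$$

Thus, up to logarithms, $K$ is the number of gradient steps that an epoch is worth. If each epoch must include a complete pass, the optimal number of visits is $nX/K$ up to logarithms.

| Budget | $K$ for $p=\infty$ | $K$ for $p=2$ |
|---|---|---|
| One use | $n^{1/3}$ | $n^{1/4}$ |
| Second use for $m$ prompts | $\min\{n^{1/3}(m+1)^{1/6},n^{3/7}\}$ | $\min\{n^{1/4}(m+1)^{1/4},n^{1/3}\}$ |
| Two uses | $n^{3/7}$ | $n^{1/3}$ |
| Three uses | $n^{7/15}$ | $n^{3/8}$ |
| $R$ uses | $n^{1/2-1/(2^{R+2}-2)}$ | $n^{1/2-1/(2R+2)}$ |

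Table 1: Special cases of (1).

Under individual smoothness, the best method with SERPO's budget beats the best method with GRPO's budget by $n^{2/21}$, up to logarithms. Revisiting only $n^{4/7}$ prompts per epoch already gives this entire gain.

**Corollary 4.6 (Reuse Threshold).** *Fix $p\in[2,\infty]$ and $c\ge1$, and let $n\le X\le2^n$. Let $R^\star$ be the least $R$ whose uniform budget satisfies $\mathcal E\le\ell^cX/\sqrt n$. As $n\to\infty$,*

$$R^\star=(1+o(1))\frac{\log\log n}{\log(2-2/p)}\quad(p>2),\qquad R^\star=\Theta\Big(\frac{\log n}{\log\log n}\Big)\quad(p=2).$$

The same two orders arise in balanced allocations (Azar et al., 1999). In particular, for $p=2$ the budget must allow the maximum load produced by $n$ independent uniform draws, up to a constant.

## 5 Conclusion

Within the regime of Corollary 4.5, the single quantity (1) gives the worst-case value of a reuse budget up to logarithms. Each additional use gives a polynomial gain when $R$ is fixed, and only a vanishing fraction of prompts needs to receive it. GRR attains these rates by keeping one counter per prompt.

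## Limitations

**Exact Gradients.** Theorem 4.3 does not account for rollout noise. The results concern stationarity of the training objective. We report no experiments and do not claim that SERPO attains the optimum for its budget.

**Size of the Construction.** The hard instances have dimension $\exp(\mathrm{poly}(n))$. We have not optimized $C$ or $n_0$, and the lower bound does not cover $R>\log n$.

## References

Anonymous. SERPO: Sample-efficient recursive policy optimization for large language models. ACL submission.

Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, and B. Woodworth. 2023. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*.

Y. Azar, A. Broder, A. Karlin, and E. Upfal. 1999. Balanced allocations. *SIAM Journal on Computing*.

A. Baroian and R. Berger. 2026. Prompt replay: Speeding up GRPO with on-policy reuse of high-signal prompts. arXiv:2603.21177.

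M. Bun, J. Ullman, and S. Vadhan. 2014. Fingerprinting codes and the price of approximate differential privacy. *STOC*.

Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. 2020. Lower bounds for finding stationary points I. *Mathematical Programming*.

C. Fang, C. J. Li, Z. Lin, and T. Zhang. 2018. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*.

D. Horvitz and D. Thompson. 1952. A generalization of sampling without replacement from a finite universe. *JASA*.

Y. Jin, I. Karmarkar, A. Sidford, and J. Wang. 2025. Reusing samples in variance reduction. arXiv:2509.02526.

G. Malinovsky, A. Sailanbayev, and P. Richtárik. 2023. Random reshuffling with variance reduction: New analysis and better rates. *UAI*.

D. Medyakov, G. Molodtsov, S. Chezhegov, A. Rebrikov, and A. Beznosikov. 2026. Variance reduction methods do not need to compute full gradients: Improved efficiency through shuffling. *AISTATS*. arXiv:2502.14648.

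Y. Miao, S. Zhang, Y. Zhang, Y. Shi, Q. Gu, X. Cai, and L. Zhang. 2026. When to stop reusing: Dynamic gradient gating for sample-efficient RLVR. arXiv:2605.19425.

D. T. Nguyen, T. H. Tran, and L. M. Nguyen. 2025. Adjusted shuffling SARAH: Advancing complexity analysis via dynamic gradient weighting. arXiv:2506.12444.

L. M. Nguyen, J. Liu, K. Scheinberg, and M. Takáč. 2017. SARAH: A novel method for machine learning problems using stochastic recursive gradient. *ICML*.

Y. Peng, Z. Tang, and W. Jia. 2026. Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045.

J. Schulman, F. Wolski, P. Dhariwal, A. Radford, and O. Klimov. 2017. Proximal policy optimization algorithms. arXiv:1707.06347.

Z. Shao et al. 2024. DeepSeekMath: Pushing the limits of mathematical reasoning in open language models. arXiv:2402.03300.

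T. Steinke and J. Ullman. 2017. Tight lower bounds for differentially private selection. *FOCS*.

D. Zhou and Q. Gu. 2019. Lower bounds for smooth nonconvex finite-sum optimization. *ICML*.

## A Lemmas

In Appendices A and C, $n$ is sufficiently large and $R\le\ell$. Set

$$H=\lceil8\log_2n\rceil,\quad M=2^H,\quad d=\lceil\ell^2\rceil M,\quad\eta=\ell^{-2},\quad\tau=n^{-2}.$$

For $0\le j\le H$, a *level-$j$ vector* $y$ is indexed by tuples $\sigma\in[d]^{2^j}$. We write $k\in\sigma$ if $k$ occurs in $\sigma$, and sums over $k\in\sigma$ count each value once. For $v\in\mathbb R^d$, define

$$w_k(y)=\sum_{\sigma\ni k}y_\sigma^2,\qquad C_j(y;v)=\frac1M\sum_{k=1}^dv_k\Big(1-(1-w_k(y))^{M/2^j}\Big).$$

For unit $y$, the quantity $MC_j$ is the expected $v$-weight covered by $M/2^j$ independent tuples with law $y^2$. At the top level,

$$C_H(y;v)=\sum_\sigma y_\sigma^2\,v(\sigma),\qquad v(\sigma):=\frac1M\sum_{k\in\sigma}v_k.$$

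The functional $v\mapsto v(\sigma)$ has norm at most $M^{-1/2}$.

**Lemma A.1 (Coverage).** *If $\|y\|\le1.2$, then $\|\nabla C_j(y;v)\|\le3\|v\|/\sqrt M$ and $\|\nabla^2C_j(y;v)\|\le8\|v\|_\infty$. If $\|y\|\le1$, then $C_j(y;\mathbf 1)\le1$. If $\|y\|=1$ and $j<H$, then $C_{j+1}(y\otimes y;v)=C_j(y;v)$.*

*Proof.* Let $N=M/2^j$ and $\psi(w)=1-(1-w)^N$. On $[0,3/2]$,

$$|\psi'|\le N,\qquad w\psi'^2\le3N/2,\qquad w|\psi''|\le3N/2.$$

For $w\le1$, the last two bounds hold because binomial probabilities are at most one. For $w\ge1$, use $|1-w|\le1/2$. By Cauchy–Schwarz,

$$\|\nabla C_j\|^2=\frac4{M^2}\sum_\sigma y_\sigma^2\Big(\sum_{k\in\sigma}v_k\psi'(w_k)\Big)^2\le\frac{4\cdot2^j}{M^2}\sum_kv_k^2w_k\psi'(w_k)^2\le\frac{6\|v\|^2}M.$$

Along a direction $e$, the second derivative of $w_k$ is $2w_k(e)$, and its squared first derivative is at most $4w_k(y)w_k(e)$. Since $\sum_kw_k(e)\le2^j\|e\|^2$, the second derivative of $C_j$ has absolute value at most $\|v\|_\infty(2N+6N)2^j\|e\|^2/M$.

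The remaining claims follow from $\psi(w)\le Nw$ on $[0,1]$ and from $1-w_k(y\otimes y)=(1-w_k(y))^2$ for unit $y$. □

A *tower* is a sequence $y=(y_0,\dots,y_H)$ with $y_j$ at level $j$. Put $f_0=d^{-1/2}\mathbf 1$ and $f_j=y_{j-1}\otimes y_{j-1}$, and define

$$F(y;v)=\sum_{j=0}^H\big(C_j(y_j;v)+\eta\langle y_j,f_j\rangle\big).$$

Let $\mathcal Y_0$ be the convex set of towers with $y_j\ge0$ and $\|y_j\|\le1$ for every $j$.

**Lemma A.2 (Stationary Towers Select Well).** *Suppose $\|b\|_\infty\le\ell$ and at least $d/50$ entries of $b$ are at least $2$. Let $0\le\beta\le30\ell^2$ and $y\in\mathcal Y_0$. If the gradient of $F(y;\ell\mathbf 1+b)+\beta C_H(y_H;b)$ is within $\ell^{-6}$ of the normal cone of $\mathcal Y_0$ at $y$, then $C_H(y_H;b)\ge1$.*

*Proof.* Regard the coverage terms at level $j$, including the $\beta$ term if $j=H$, as a function $Z_j$ of the subprobability vector $P=y_j^2$. For $j<H$, this function is concave and nondecreasing because $\ell\mathbf 1+b\ge0$. For $j=H$, it is linear. In both cases $Q=\nabla Z_j(P)$ satisfies $\|Q\|_\infty\le31\ell^3$.

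The full gradient in $y_j$ has entries $2Q_\sigma y_{j,\sigma}+\eta u_\sigma$. Here $u$ is $f_j$ plus, when $j<H$, the gradient of $\langle y_{j+1},y_j\otimes y_j\rangle$. Hence $u\ge f_j\ge0$ and $\|u\|\le3$. The hypothesis gives

$$2(Q_\sigma-\vartheta)y_{j,\sigma}+\eta u_\sigma+\zeta_\sigma=e_\sigma,\tag{2}$$

where $\|e\|\le\ell^{-6}$, $\vartheta\ge0$, $\zeta\ge0$, $\vartheta(1-\|y_j\|^2)=0$ and $\langle\zeta,y_j\rangle=0$.

Taking the inner product of (2) with $y_j$ gives $\vartheta\le\langle Q,P\rangle+2\eta$. If $Q_\sigma\ge\vartheta$, then (2) gives $e_\sigma\ge\eta f_{j,\sigma}$. Therefore

$$\sum_{\sigma:\,Q_\sigma\ge\vartheta}f_{j,\sigma}^2\le\ell^{-8}.\tag{3}$$

If $j<H$ and $\|f_j\|=1$, then $Q\ge0$ and (3) force $\vartheta>0$, so $\|y_j\|=1$. By induction, every $f_j$ is a unit vector.

For any probability vector $P'\le50f_j^2$, (3) gives $\langle Q,P'\rangle\le\vartheta+1550\ell^{-5}\le\vartheta+\eta$. Concavity yields

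$$Z_j(P)\ge Z_j(P')-3\eta.\tag{4}$$

At level $0$, let $P'$ be uniform on $G=\{k:b_k\ge2\}$. Then

$$Z_0(P')\ge(\ell+2)(1-M/|G|)\ge(\ell+2)(1-50\ell^{-2}).$$

At later levels take $P'=f_j^2$. By (4), Lemma A.1 and $H\eta=O(1/\ell)$,

$$C_H(f_H;\ell\mathbf 1+b)\ge\ell+3/2,\qquad\text{and hence}\qquad C_H(f_H;b)\ge3/2.$$

Applying (4) at level $H$ gives $\ell+(1+\beta)C_H(y_H;b)\ge\ell+\frac32(1+\beta)-3\eta$, which proves the claim. □

Next we flatten a diagonal quadratic form near zero. Let $D=(D_\sigma)$ be a real table. Partition its support into blocks on which the sign and $\lfloor\log_2|D_\sigma|\rfloor$ are constant. Define

$$[D](y)=\sum_{\text{blocks }I}\operatorname{sign}(I)\Big(\big(\textstyle\sum_{\sigma\in I}|D_\sigma|y_\sigma^2\big)^{1/2}-\tau\Big)_+^2.$$

**Lemma A.3 (Flattened Forms).** *The function $[D]$ vanishes near every $y$ with $\sum_\sigma|D_\sigma|y_\sigma^2<\tau^2$. With $D$ acting diagonally,*

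$$\|\nabla[D](y)-\nabla[D](y')\|\le3\|D(y-y')\|,\qquad\|\nabla[D](y)-2Dy\|\le6\tau\|D\|_\infty^{1/2}.$$

*Proof.* The first claim is immediate. On a block, let $U=\operatorname{diag}(|D_\sigma|^{1/2})$. The block's gradient is $\pm2U(Uy-\Pi(Uy))$, where $\Pi$ projects onto the ball of radius $\tau$.

The map $\mathrm{Id}-\Pi$ is nonexpansive, and $\|U\|^2\le2|D_\sigma|$ throughout the block. Summing squares over the disjoint blocks gives the first inequality. For the second, each block contributes an error of norm at most $2\tau\|U\|$, and the values $\|U\|^2$ sum to at most $8\|D\|_\infty$. □

## B Proof of Theorem 4.3

The algorithm obeys the budget and never decreases $J$ at its anchors. Condition on the history before a recursive epoch.

**The budget is rarely reached.** Generate the counter process for all $T$ steps, ignoring every stopping rule. A union bound over the times of the first $r$ visits gives

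$$\Pr(c_i\ge r)\le\prod_{u<r}T\gamma_u=\prod_{u<r}\frac{\mu_{u+1}}{\mu_u}=\mu_r.$$

By (1) and $T\le K/4$, we have $n\mu_r\le16^{-r}(m_r+1)$ for $2\le r\le R+1$. By Markov's inequality, the budget is exceeded with probability at most $\sum_{r\ge2}16^{-r}=1/240$.

**The estimator is accurate.** Consider the epoch without the budget test, stopped after any update that raises a counter to $R+1$. It agrees with the actual epoch unless the budget is exceeded. The stopped error $e_k=v_k-\nabla J(\theta_k)$ is a martingale with $e_0=0$.

Let $\delta_i=\nabla J_i(\theta_{k+1})-\nabla J_i(\theta_k)$, and let $N_r$ be the number of counters equal to $r$ before step $k$. Since $1-2/p=a-1$, Hölder's inequality bounds the conditional variance of the increment by

$$\frac1{n^2}\sum_i\frac{\|\delta_i\|^2}{\gamma_{c_i}}\le\frac{L^2h^2}n\sum_{r=0}^R\frac{(N_r/n)^{a-1}}{\gamma_r}.$$

Jensen's inequality gives $\mathbb E(N_r/n)^{a-1}\le\mu_r^{a-1}$. The expected variance of each increment is therefore at most $(R+1)L^2h^2/T$, and the total is at most $\epsilon^2/256$. By Doob's inequality, $\max_k\|e_k\|\le\epsilon/8$ with probability at least $3/4$.

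**Progress.** Both good events hold with probability at least $1/2$. Since $J$ is $L$-smooth, each step then gains at least

$$h(\epsilon/2-\epsilon/8)-Lh^2/2\ge h\epsilon/4.$$

So the endpoint is accepted, and it is either $\epsilon$-stationary or improves $J$ by $Th\epsilon/4$. There can be at most $1+4\Delta/(Th\epsilon)$ such epochs. The expected number of recursive epochs is at most twice this, which is $O(1+\sqrt R\,X/K)$. □

## C Proof of Theorem 4.4

Let $\lambda=\ell^{-C_0}$ for a large absolute constant $C_0$. We write $U\lesssim V$ if $U\le\ell^{C'}V$ for large $n$, with an absolute $C'$ that does not depend on $C_0$. We can thus fix $C_0$ so that every quantity shown below to be $\lesssim\lambda$ is at most $\ell^{-6}$.

Fix integers $1\le r\le R+1$ and $m\ge0$, and a number $\kappa$, such that

$$0<\kappa\le\lambda^2,\qquad n\kappa^{A_r}\ge10^4(m+1).\tag{5}$$

Until Section C.4, we assume only that in each epoch the algorithm visits every prompt at most $R$ times, and visits at most $m$ prompts $r$ or more times. Put $K_s=\sqrt{n\kappa^{A_s}}$ for $0\le s\le r$. For $s\ge1$,

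$$K_s\ge1,\qquad K_s/K_{s-1}\le\lambda,\qquad K_s(\sqrt n/K_{s-1})^a=K_1.\tag{6}$$

For a family $g=(g_i)_{i\le n}$ of functions, let $\mathcal N_p(g)$ be the least bound, uniform over $x\ne x'$, on the $p$-th means over $i$ of

$$|g_i(x)|,\qquad\|\nabla g_i(x)\|,\qquad\frac{\|\nabla g_i(x)-\nabla g_i(x')\|}{\|x-x'\|}.$$

The product rule and the inequalities of Minkowski and Hölder give

$$\mathcal N_p(gg')\le4\mathcal N_p(g)\mathcal N_\infty(g'),\qquad\mathcal N_p\le\mathcal N_2^{2/p}\mathcal N_\infty^{1-2/p}.\tag{7}$$

### C.1 One Lock

The variable $x$ of a lock consists of towers $x^1,\dots,x^{r-1}$ and a vector $x^r\in\mathbb R^d$. Let $\mathcal Y$ be the product of $r-1$ copies of $\mathcal Y_0$ and the unit ball.

Let $\rho$ multiply a vector by a smooth radial cutoff, valued in $[0,1]$, that equals $1$ up to norm $1.1$ and $0$ from norm $1.2$. Its first two derivatives are bounded independently of the dimension. We apply $\rho$ separately to each level of a tower.

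**Hidden data.** Draw independent standard Gaussian vectors $b^s,g^s_{i,u}\in\mathbb R^d$ for $s\le r$, $i\le n$ and $u\le R$. Define

$$z^s_{i,u}=b^s+K_sg^s_{i,u},\quad z^s_{i,R+1}=b^s,\quad\delta^s_{i,u}=z^s_{i,u}-z^s_{i,u+1},\quad\nu^s=b^s-\frac1{K_s}\sum_{i,u}g^s_{i,u}.$$

The vector $\nu^s$ is uncorrelated with every $z^s_{i,u}$ with $u\le R$, so it is independent of all of them jointly. Telescoping gives

$$b^s=\nu^s+K_s^{-2}\sum_{i,u}u\,\delta^s_{i,u}.\tag{8}$$

Call the data *regular* if, for every $s$:

- all entries of $b^s$ and $g^s_{i,u}$ have absolute value at most $\ell$;
- the matrix with columns $g^s_{i,u}$ has operator norm at most $2\sqrt d$;
- $0.9\le\|b^s\|/\sqrt d\le1.1$, and at least $d/50$ entries of $b^s$ are at least $2$.

A standard Gaussian exceeds $2$ with probability above $0.022$. A $d\times nR$ Gaussian matrix has norm above $\sqrt d+\sqrt{nR}+t$ with probability at most $e^{-t^2/2}$. Together with scalar tail bounds, these facts show that the data are regular with probability at least $1/2$.

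**Components.** Define $\phi(t)=t\,\mathbf 1\{\tau<|t|\le1/\lambda\}$ and $\phi_0(t)=t\,\mathbf 1\{|t|>\tau\}$. For $v\in\mathbb R^d$, let $\phi(v)$ denote the top-level table $\sigma\mapsto\phi(v(\sigma))$, and likewise for $\phi_0$. Set $\omega_i^0=1$. For $1\le s<r$, with $y=\rho(x_H^s)$, set

$$\omega_i^s(x)=\frac n{K_s^2}\sum_{u=1}^Ru\,[\phi(\delta^s_{i,u})](y)+[\phi_0(\nu^s)](y).\tag{9}$$

The payoffs of the rounds are the following affine functions of $v$:

$$V_s(x;v)=F(\rho(x^s);\ell\mathbf 1+v)\quad(s<r),\qquad V_r(x;v)=2+\langle v,\rho(x^r)\rangle/\sqrt d.$$

Define

$$B_i(x)=c_0+\sum_{s=1}^r\omega_i^{s-1}(x)V_s(x;z^s_{i,1}),\qquad\xi(x)=\langle b^r,\rho(x^r)\rangle/\sqrt d.$$

A bar denotes the average over $i$. We compare $\bar B$ with

$$B^*(x)=c_0+\sum_{s=1}^rW_{s-1}(x)V_s(x;b^s),\qquad W_0=1,\quad W_s(x)=C_H(\rho(x^s_H);b^s).$$

**Lemma C.1.** *For a suitable deterministic $0\le c_0\lesssim1$ and all regular data:*

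*(i) $\mathcal N_p(B)\lesssim K_1/\lambda$ and $\mathcal N_\infty(B)\lesssim n/\lambda$;*

*(ii) $\mathcal N_\infty(B^*)\lesssim1$, the value and gradient of $\bar B-B^*$ have norm $\lesssim\lambda$, and $0\le\bar B\lesssim1$.*

*Proof.* Regularity gives, for every top-level tuple $\sigma$,

$$\sum_{i,u}\delta^s_{i,u}(\sigma)^2\le16K_s^2d/M\lesssim K_s^2,\qquad|\nu^s(\sigma)|\lesssim\sqrt n/K_s.\tag{10}$$

Each flattened form vanishes near the origin. Lemma A.3, (10) and $|\phi|\le1/\lambda$ therefore imply

$$\mathcal N_2(\omega^s)\lesssim\sqrt n/K_s,\qquad\mathcal N_\infty(\omega^s)\lesssim n/(\lambda K_s^2).\tag{11}$$

These bounds also hold for $s=0$. By (7), $\mathcal N_p(\omega^s)\lesssim(\sqrt n/K_s)^a/\lambda$. Lemma A.1 and regularity give $\mathcal N_\infty(V_s(\cdot\,;z^s_{i,1}))\lesssim K_s$ and $\mathcal N_\infty(B^*)\lesssim1$. Part (i) follows from (6) and (7).

For (ii), consider the table

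$$D=K_s^{-2}\sum_{i,u}u\,\phi(\delta^s_{i,u})+\phi_0(\nu^s).$$

Since $|t-\phi(t)|\le\tau+\lambda t^2$, equations (8) and (10) give $|D_\sigma-b^s(\sigma)|\lesssim\lambda$. By Lemma A.3, flattening changes the gradient of $\bar\omega^s$ by $\lesssim n\tau\lambda^{-1/2}\le\lambda$. Both $\bar\omega^s$ and $W_s$ vanish at $y=0$. Hence $\bar\omega^s-W_s$ has value and gradient $\lesssim\lambda$.

Let $G_i(x)=V_s(x;g^s_{i,1})-V_s(x;0)$. The average contribution of round $s$ is

$$\bar\omega^{s-1}V_s(x;b^s)+\frac{K_s}n\sum_i\omega_i^{s-1}G_i.\tag{12}$$

For every fixed $c\in\mathbb R^n$, Lemma A.1 and the operator-norm bound show that $\sum_ic_iG_i$ has value and gradient $\lesssim\|c\|$. In particular $\sum_iG_i(x)^2\lesssim1$.

By (11), the vectors $(\omega_i^{s-1})_i$ and $(\|\nabla\omega_i^{s-1}\|)_i$ have Euclidean norm $\lesssim n/K_{s-1}$. The last term of (12) thus has value and gradient $\lesssim K_s/K_{s-1}\le\lambda$. This proves the comparison with $B^*$. It also gives $|\bar B-c_0|\lesssim1$, which allows the choice of $c_0$. □

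### C.2 The Chain

Take $S\le2^n$ independent locks, each conditioned to be regular. Let $\theta=(x_1,\dots,x_S)$, and let a subscript $t$ indicate the functions of lock $t$.

Choose a smooth nondecreasing $\Psi$ that equals $0$ below $1/2$ and $1$ above $3/4$. Choose a smooth $\chi$, valued in $[0,1]$, with $\chi(0)=1$ and $\chi=0$ on $[1/64,\infty)$. Set

$$\xi_0=1,\qquad\Theta_t=\chi\Big(\sum_{t'\ge t}(\xi_{t'}-1/4)_+^2\Big),\qquad\Gamma(\theta)=\tfrac12\operatorname{dist}(\theta,\mathcal Y^S)^2,$$

$$\Phi_i(\theta)=\lambda\sum_{t=1}^S\Psi(\xi_{t-1})\Big(\bar B_t+\Theta_t(B_{t,i}-\bar B_t)\Big)-\Gamma(\theta).\tag{13}$$

Then $\bar\Phi=\lambda\sum_t\Psi(\xi_{t-1})\bar B_t-\Gamma$.

**Lemma C.2.** *The family $\Phi$ satisfies Assumption 4.1 with a deterministic constant $\Lambda$, where $1\le\Lambda\lesssim K_1$. Moreover, $\bar\Phi(0)\ge0$ and $0\le\bar\Phi+\Gamma\le S$.*

*Proof.* The value bounds follow from Lemma C.1(ii) and $0\in\mathcal Y$. The gradient of $\Gamma$ is $1$-Lipschitz.

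Each term $\lambda\Psi(\xi_{t-1})\bar B_t$ has smoothness constant $\lesssim K_1$. Terms with indices of equal parity use disjoint variables, so the same bound holds for their sum.

The argument $Z$ of $\chi$ is separable across locks. It has an $O(1)$-Lipschitz gradient and satisfies $\|\nabla Z\|^2=O(Z)$. Hence $\mathcal N_\infty(\Theta_t)=O(1)$.

On the closed support of $\Psi(\xi_{t-1})\Theta_t$, we have $\xi_{t-1}\ge1/2$ and $\xi_{t'}\le3/8$ for all $t'\ge t$. These supports are pairwise disjoint. Near any point, therefore, at most one term of (13) depends on $i$, and its $i$-dependent part has $\mathcal N_p\lesssim K_1$ by (7). Subdividing a segment turns this local bound into a global one. □

**Lemma C.3.** *If $\|\nabla\bar\Phi(\theta)\|\le\lambda^2$, then $\xi_t\ge3/4$ for every $t$.*

*Proof.* Suppose inductively that $\xi_{t-1}\ge3/4$. Write $x=x_t$, and let $y$ be its projection onto $\mathcal Y$. The gradient in $x$ is

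$$\lambda\nabla\bar B_t(x)+\lambda\beta'\nabla\xi_t(x)-(x-y),$$

where $\beta'=\Psi'(\xi_t)\bar B_{t+1}$, or $\beta'=0$ if $t=S$. In either case $0\le\beta'\lesssim1$, so $\|x-y\|\lesssim\lambda$.

The vector $(x-y)/\lambda$ lies in the normal cone at $y$. By Lemma C.1(ii), $\nabla B^*(y)+\beta'\nabla\xi_t(y)$ is within $\ell^{-6}$ of that cone. Near $y$, the map $\rho$ is the identity.

We next show that $W_s(y)\ge1$ for all $s<r$, starting from $W_0=1$. On $\mathcal Y$, every $V_s(\cdot\,;b^s)$ lies in $[0,30\ell^2]$. Divide the gradient in tower $s$ by $W_{s-1}(y)\ge1$. The result satisfies the hypothesis of Lemma A.2 with

$$\beta=V_{s+1}(y;b^{s+1})/W_{s-1}(y).$$

Hence $W_s(y)\ge1$.

The gradient in the last block is $(W_{r-1}(y)+\beta')b^r/\sqrt d$. So $b^r/\sqrt d$ is within $\ell^{-6}$ of the normal cone of the unit ball at $y^r$. Its norm is at least $0.9$, which forces $\|y^r\|=1$ and $\xi_t(y)\ge0.9-2\ell^{-6}$. Since $\|x-y\|\le\ell^{-6}$, we obtain $\xi_t(x)\ge3/4$. □

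### C.3 Information Revealed in One Epoch

**Lemma C.4.** *An algorithm that runs for at most $S$ epochs on $\Phi$ outputs a point with $\xi_S\ge1/4$ with probability at most $2^{-n}$.*

*Proof.* We may assume that the algorithm respects its limits on every transcript. Treat the output as an unanswered visit at the end of the last epoch. There are at most $8^n$ query points in total.

Let $\mathcal T_0$ be the first visit. For $t\ge1$, let $\mathcal T_t$ be the first visit containing a point with $\max_{t'\ge t}\xi_{t'}\ge1/4$. These times are nondecreasing in $t$.

Let $E_t$ be the event that $\mathcal T_t$ exists, lies in the same epoch as $\mathcal T_{t-1}$, and contains a point with $\xi_t\ge1/4$. If $\mathcal T_S$ exists, two consecutive times $\mathcal T_{t-1},\mathcal T_t$ share an epoch. Any $t'\ge t$ with $\xi_{t'}\ge1/4$ at a point of visit $\mathcal T_t$ then satisfies $E_{t'}$. It suffices to bound each $\Pr(E_t)$.

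Fix the algorithm's randomness and all locks other than $t$. Give lock $t$ its unconditioned Gaussian law. We bound the probability that $E_t$ occurs and this lock is regular. Conditioning on regularity then costs a factor of at most two.

**An ideal run.** Near every point queried before $\mathcal T_t$,

$$\Phi_i=(\text{a function independent of the data of lock }t)+\lambda\Psi(\xi_{t-1})B_{t,i}.\tag{14}$$

The ideal run answers from (14), with the following changes. Its *window* begins at the first visit containing a point with $\xi_{t-1}\ge1/4$, and the run stops at the end of that epoch. Before the window, the second term of (14) vanishes locally and nothing is revealed.

At the $c$-th answered visit to prompt $i$ within the window, where $c\le R$:

- delete from (9) every term involving $\nu^s$, and every term involving $\delta^s_{i,u}$ with $s+u>c$;
- reveal $z^s_{i,u}$ for $s<r$ and $s+u\le c+1$;
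- reveal $z^r_{i,1}$ if $c\ge r$.

The revealed vectors determine the answer. Indeed, a surviving $\delta^s_{i,u}$ has $s+u+1\le c+1$, so both of its vectors are revealed. If $s>c$, the whole weight $\omega_i^{s-1}$ is deleted, so $z^s_{i,1}$ is not needed. Every revealed vector has $u\le R$, so no $b^s$ is revealed.

Call a query point *exceptional* if $\xi_t\ge1/4$ there, or if some deleted form $[D]$ has $\sum_\sigma|D_\sigma|y_\sigma^2\ge\tau^2$ at its argument $y$. By Lemma A.3, the real and ideal runs make the same queries up to and including the earlier of $\mathcal T_t$ and the first exceptional visit, as long as the ideal run lasts. Thus $E_t$ implies an exceptional point in the ideal run.

**Deleted forms.** Condition on the ideal history before a visit. This fixes its query points. Each deleted $\delta^s_{i,u}$ involves only noise vectors $g^s_{i,u'}$ whose $z^s_{i,u'}$ are unrevealed. Each $\nu^s$ is independent of all vectors that can be revealed. Both therefore keep their original laws.

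Their values on any tuple are centered Gaussians with variance at most $n^{-6}$. Hence $\mathbb E|D_\sigma|\le e^{-n^2/2}$ for every deleted table. By Markov's inequality, a given form makes a given point exceptional with probability at most $2n^4e^{-n^2/2}$.

**The last round.** The window lies within one epoch, so the set $I$ of prompts with $z^r_{i,1}$ revealed has size at most $m$. The choices of indices depend only on revealed data. The posterior of $b^r$ is therefore Gaussian, with covariance at most the identity and mean

$$\hat b=\frac{\sum_{i\in I}z^r_{i,1}}{K_r^2+|I|}.$$

For regular data, (5) gives

$$\|\hat b\|/\sqrt d\le1.1m/K_r^2+2\sqrt m/K_r\le0.021.$$

So $\xi_t\ge1/4$ requires $\langle b^r-\hat b,\rho(x^r)\rangle\ge0.2\sqrt d$. This has conditional probability at most $e^{-d/72}$.

A union bound over query points, deleted forms and locks gives $e^{O(n)-n^2/2}\le2^{-n}$. □

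### C.4 Completing the Proof

Set

$$\alpha=\frac{\Lambda\epsilon^2}{\lambda^4L},\qquad\alpha'=\frac{\Lambda\epsilon}{\lambda^2L},\qquad S=\Big\lfloor\frac{\lambda^4X}\Lambda\Big\rfloor,\qquad J_i(\theta)=\frac12+\alpha\Phi_i(\theta/\alpha').$$

By Lemma C.2, the smoothness constant is $\alpha\Lambda/\alpha'^2=L$ and the gap is at most $\alpha S\le\Delta$. The condition $\|\nabla J\|\le\epsilon$ is equivalent to $\|\nabla\bar\Phi\|\le\lambda^2$.

Lemmas C.3 and C.4 bound the average success probability within $S$ epochs by $2^{-n}$. Some fixed instance satisfies the same bound. It remains to choose the parameters in (5).

*Case $100K\le\lambda\sqrt n$.* Let $r$ attain the minimum in (1), and take $m=m_r$ and $\kappa=10^4K^2/n$. Then $n\kappa^{A_r}=10^{4A_r}(m_r+1)$, so (5) holds, and $K_1=100K$.

*Case $100K>\lambda\sqrt n$.* Take $r=1$, $\kappa=\lambda^2$ and $m=\lfloor n\lambda^2/10^4\rfloor-1$. Then (5) holds and $K_1<100K$. Cut each original epoch into at most $\lceil nR/m\rceil\lesssim\lambda^{-2}$ shorter epochs with at most $m$ visits each. The subdivided algorithm meets the standing requirement of this appendix.

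In both cases, the bound applies to every $E\le X/(K\ell^C)$ for a large absolute $C$. This proves (a).

For (b), the condition $X\ge n^2$ gives $S\ge n^{1.4}$. At most one term of (13) depends on $i$ at any point, so Lemmas C.1(i) and C.2 give $|\Phi_i+\Gamma|\le2S$.

Replace $\Gamma$ by $S\psi_0(\Gamma/S)$, where $\psi_0$ is smooth and nondecreasing, equals the identity on $[0,2]$, and equals a constant at most $3$ on $[3,\infty)$. Since $\|\nabla\Gamma\|^2=2\Gamma$, the new penalty has an $O(1)$-Lipschitz gradient. It is nonnegative and independent of the hidden data, so the proofs of Lemmas C.2 and C.4 are unchanged.

Now $\Phi_i\in[-5S,2S]$. With $\alpha S\le1/20$, this gives $J_i\in[1/4,3/4]$. Finally, $\bar\Phi(\theta)\ge\bar\Phi(0)\ge0$ forces $\Gamma(\theta)\le S$. The objective is unchanged near such points, so Lemma C.3 applies to them. This proves (b). □

## D Sample Complexity Analysis

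**Proof of Corollary 4.5.** Since $X/K\ge\sqrt n$, Theorem 4.4(a) applies with $E=\lfloor X/(K\ell^C)\rfloor\ge1$. This gives the lower bound. Theorem 4.3 and Markov's inequality give the upper bound. □

**Proof of Corollary 4.6.** For the uniform budget, $\sqrt n/K=\exp(\ell/(2A_{R+1}))$.

The least $R$ with $A_{R+1}\ge2\ell/\log\ell$ is at most $\ell$. For this $R$, Corollary 4.5 gives $\mathcal E=O(\ell^{3/4}X/\sqrt n)$, so $R^\star\le R$ for large $n$.

Conversely, the lower bound at $R^\star$ requires

$$A_{R^\star+1}\ge\frac{\ell}{2(c+C)\log\ell}.$$

For $p=2$, we have $A_{R+1}=R+1$. For $p>2$, we have $A_{R+1}=(a^{R+1}-1)/(a-1)$. Substituting these expressions proves both claims. □
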